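# Symmetry Costs Exponentially in Formulations of Node-Budgeted Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Mahjoub and Ravi showed that node budgets do not slow down randomized contraction for the global minimum cut problem. We show that this does not carry over to convex formulations that are invariant under relabeling the nodes, although the unbudgeted problem has such a linear formulation of polynomial size.

Consider cuts with at most $b$ of the $n$ nodes on one side, where $n\ge 2b+2$. For $1\le\rho\le b/1100$, the smallest symmetric linear program that approximates the optimum within a factor $\rho$ has size $(\rho n/b)^{\Theta(b/\rho)}$. This is $2^{\Theta(n)}$ when $b=\Theta(n)$ and $\rho$ is constant. For every fixed $\rho>1$ and large $b$, the smallest symmetric semidefinite program has size $n^{\Theta(\sqrt b)}$. The lower bounds need no complexity assumption, and they hold already for unit-cost forests.

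In contrast, the problem has an exact linear formulation of size $O(n^{14})$ that is not symmetric. Polynomial size remains possible for polynomially many node budgets with polynomially bounded integer weights, with or without an excluded sink.

**Keywords and phrases** minimum cut, budget constraints, extended formulations, symmetry, semidefinite programming

## 1 Introduction

Global minimum cuts can be found by contracting edges or by solving a compact linear program. We ask whether the two approaches tolerate budgets equally well. Let $V$ be a set of $n$ nodes, $E$ the set of all node pairs, and $c\in\mathbb R^E_+$ a cost vector. Absent edges have cost zero. A cut is a set $\emptyset\ne X\ne V$, and $\delta(X)$ is the set of pairs it separates. We write $\mathrm{OPT}(c)$ for the least cost $c(\delta(X))$ of a feasible cut, under one of the following constraints.

- Node budgets: $w^i(X)\le b_i$ for given weights $w^1,\dots,w^k:V\to\mathbb Z_+$.
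- Cardinality budget: the special case $|X|\le b$. We assume $n\ge2b+2$, since otherwise every cut has a feasible side.
- Either of these, with a given sink excluded from $X$ or a given source included in $X$.

Let $K$ be $\mathbb R^N_+$ or the cone of positive semidefinite $N\times N$ matrices. A *linear* or *semidefinite formulation of size $N$* consists of an affine subspace $L$ and an affine map $\pi$ such that $Q=\pi(K\cap L)\subseteq\mathbb R^E$ contains the incidence vector $\chi^{\delta(X)}$ of every feasible cut. It has *gap $\rho$* if
$$c\cdot\xi\ge \mathrm{OPT}(c)/\rho\qquad\text{for all }\xi\in Q\text{ and }c\ge0 .$$
It is *exact* if it has gap 1. In that case $Q+\mathbb R^E_+$ is the dominant of the feasible cuts.

A formulation of the cardinality problem is *symmetric* if some finite group $\Gamma$, with a homomorphism onto $\mathrm{Sym}(V)$, acts on $K$, preserves $K\cap L$, and commutes with $\pi$ on this set. In the linear case $\Gamma$ acts by permuting coordinates, so the condition says that every relabeling of the nodes extends to a relabeling of the variables. In the semidefinite case it acts by $Y\mapsto R_\gamma YR_\gamma^{\top}$, for an arbitrary real representation $R$.

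### 1.1 Previous Work

**Budgeted cuts:** Armon and Zwick [2] solved the cardinality problem in polynomial time, and Goemans and Soto [13] handled all constraints closed under taking subsets. Aissi, Mahjoub and Ravi [1] gave an $\tilde O(n^2)$ contraction algorithm for a constant number of node budgets. They also showed that the bound $\binom n2$ on the number of optimal cuts persists, and that the source-including problem is NP-hard. Extensions to hypergraphs appear in [5, 8].

**Formulations:** The unbudgeted cut dominant has compact formulations [7]. A symmetric one is obtained by taking the convex hull of the union of the $s$–$t$ cut formulations over all pairs $s,t$. With a budget, this construction runs into the hard source-including problem of [1]. We know of no earlier compact formulation for the budgeted problem, and of no superpolynomial lower bound for it.

**Symmetry:** Yannakakis [26] proved exponential lower bounds for symmetric formulations of matchings and tours, and asked whether asymmetry helps. Kaibel, Pashkovich and Theis [18] showed that it does. Matchings with $\lfloor\log n\rfloor$ edges have polynomial formulations but need symmetric size $n^{\Omega(\log n)}$. Exponential separations are known for other groups, namely rotations of regular polygons [15] and sign changes on the parity polytope [10]. Symmetric programs that recognize graph properties form a different model, studied in [3].

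**Hierarchies:** Grigoriev [16] proved sum-of-squares lower bounds for knapsack equations. Kurpisz, Leppänen and Mastrolilli [20] found a polynomially solvable scheduling problem with unbounded gap after $\Omega(\sqrt n)$ levels of that hierarchy.

### 1.2 Our contributions

**Symmetric formulations.** Our main results determine the trade-off between size and gap, up to constants in the exponent.

▶ **Theorem 1.** *Let $n\ge2b+2$ and $1\le\rho\le b/1100$. Every symmetric linear formulation of the cardinality problem with gap $\rho$ has size at least $\binom{n}{\lfloor b/(1100\rho)\rfloor}$. The smallest one has size $(\rho n/b)^{\Theta(b/\rho)}$.*

▶ **Theorem 2.** *There is a constant $\varepsilon>0$ such that the following holds for $n\ge2b+2$ and $1\le\rho\le\varepsilon b$. Every symmetric semidefinite formulation of the cardinality problem with gap $\rho$ has size $n^{\Omega(\sqrt{b/\rho})}$. If $\rho>1$, there is one of size $n^{O(\sqrt{b/(\rho-1)})}$.*

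The cardinality budget allows the same edge sets as the single edge budget $|\delta(X)|\le b(n-b)$ in the complete graph [2]. The lower bounds therefore apply to the edge-budget problem of [1] as well.

**Unrestricted formulations.** The symmetry assumption cannot be dropped.

▶ **Theorem 3.** *The minimum cut problem with $k$ node budgets, with or without an excluded sink, has an exact linear formulation of size polynomial in $n$, $k$ and $\max_i w^i(V)$. For the cardinality budget the size is $O(n^{14})$. For arbitrary weights, size $k^2n^{O(\log n)}$ suffices.*

For $b=\Theta(n)$, Theorems 1 and 3 separate polynomial size from $2^{\Omega(n)}$ in Yannakakis's setting of node relabelings. The largest earlier separation we know in that setting is the quasi-polynomial one of [18]. Ours persists when the symmetric program is allowed any constant gap.

All three results concern one task. A set $T$ that is cheaper than the optimum must violate the budget, so every feasible cut misses some node of $T$. Certifying optimality amounts to locating such a node. Symmetric programs must in effect search for it, while an asymmetric program can follow a monotone formula.

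## 2 Lower Bounds for Symmetric Formulations

Section 2.1 reduces the lower bounds to constructing certain linear functionals. Section 2.2 gives the instance, and Sections 2.3 and 2.4 construct the functionals.

We identify $X$ with its incidence vector $x$, and call the family of $b$-element sets the *slice*. A function has *degree at most $d$* if it is the restriction of a polynomial of degree at most $d$. A *conjunction of width $d$* is a product of at most $d$ factors $x_v$ or $1-x_v$, on distinct nodes. We write $(p)_i=p(p-1)\cdots(p-i+1)$.

### 2.1 From symmetry to low degree

The following reduction adapts the methods of [26] for linear programs and of [10, 21] for semidefinite ones. It uses two standard facts.

- If $n\ge10$ and $1\le d\le n/4$, every subgroup of $\mathrm{Sym}(V)$ of index less than $\binom nd$ contains the alternating group on $V\setminus J$, for some $J$ with $|J|<d$ [9, Theorem 5.2B].
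- The functions on the slice decompose into pairwise non-isomorphic irreducible representations $U_0,\dots,U_b$, with $\dim U_j=\binom nj-\binom n{j-1}$. The functions of degree at most $d$ form $U_0\oplus\dots\oplus U_d$.

▶ **Proposition 4.** *Let $m\ge2$, and let $\Lambda$ be a linear functional on the functions of degree at most $m$ on the slice, with $\Lambda(1)=1$. Consider a symmetric formulation of size $N$, and an integer $d\ge1$, in one of the following cases.*

*(a) The formulation is linear, $n\ge10$, $d\le\min\{m,n/4\}$, $N<\binom nd$, and $\Lambda$ is nonnegative on conjunctions of width $d$.*

*(b) The formulation is semidefinite, $2d\le m$, $d<b$, $N^2<\binom n{d+1}/n$, and $\Lambda(h^2)\ge0$ for all $h$ of degree at most $d$.*

*Then $Q$ contains a point of cost $\Lambda(c(\delta(X)))$.*

**Proof.** Fix $X_0$ in the slice. Average a preimage of $\chi^{\delta(X_0)}$ in $K\cap L$ over the stabilizer of $X_0$ in $\Gamma$, and call the result $Y_0$. Then $Y(\gamma X_0):=\gamma Y_0$ is a well-defined equivariant map from the slice to $K\cap L$, and $\pi(Y(X))=\chi^{\delta(X)}$.

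It suffices to show that $\hat Y=\Lambda(Y(\cdot))$, taken entrywise, is defined and lies in $K$. Indeed, $\Lambda$ preserves affine equations, so $\hat Y\in L$ and $c\cdot\pi(\hat Y)=\Lambda(c(\delta(X)))$.

(a) The group $\mathrm{Sym}(V)$ permutes the at most $N$ distinct coordinate functions of $Y$. Each of them is therefore invariant under the alternating group on some $V\setminus J$ with $|J|<d$. That group is transitive on the subsets of $V\setminus J$ of any given size, so the function depends only on $X\cap J$. Being nonnegative, it is a nonnegative combination of conjunctions of width $d$. Hence $\hat Y\ge0$.

(b) After a change of basis, $R$ is orthogonal. Then $M(X)=Y(X)^{1/2}$ is also equivariant, so its entries span an invariant space of dimension at most $N^2$. For $d<j\le b$ we have $\dim U_j\ge\binom nj/n>N^2$. Thus the entries of $M$ have degree at most $d$, and $v^\top\hat Yv=\Lambda(\|Mv\|^2)\ge0$ for every vector $v$. ◀

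### 2.2 The hard instance

Let $\ell\ge2$ be an integer, $\eta=1/\ell$, and $m=\lfloor b/\ell\rfloor\ge2$. Split $V$ into a set $A$ of size $b+1$ and a set $B$ of size $n-b-1\ge b+1$. Partition $A$ into $A_0,\dots,A_m$ and $B$ into $B_0,\dots,B_m$, with $|A_i|=|B_i|=\ell$ for $i\ge1$. The parts $A_0$ and $B_0$ are nonempty.

Put a spanning path on every part. For each $i\ge1$, add one edge from $A_i$ to $A_0$ and one from $B_i$ to $B_0$. Give these edges cost 1, and all other pairs cost 0. The result is a forest with two components, each of more than $b$ nodes. Hence $\mathrm{OPT}(c)=1$.

For a function $h$ on $\{0,1\}^V$, let $h^*$ be the function of $(y,z)\in\{0,1\}^m\times\{0,1\}^m$ obtained by substituting
$$x_v=1\text{ on }A_0,\qquad x_v=1-y_i\text{ on }A_i,\qquad x_v=z_i\text{ on }B_i,\qquad x_v=0\text{ on }B_0 .$$
The cut cost becomes $|y|+|z|$, and the equation $|X|=b$ becomes $|y|-|z|=\eta$. This equation has no solution, but we will make it appear to have cheap ones.

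For a function $f(y,z)$, let $\bar f(p,q)$ be the unique polynomial of degree at most $m$ in each variable whose value at integers $0\le p,q\le m$ is the average of $f$ over $|y|=p$, $|z|=q$. A product of $i$ distinct $y$-variables and $j$ distinct $z$-variables gives $(p)_i(q)_j/((m)_i(m)_j)$. Hence $\deg\bar f\le\deg f$. Following Grigoriev [16], we evaluate at fractional points:
$$\Lambda_q(h)=\overline{h^*}(q+\eta,\,q).$$

▶ **Lemma 5.** *$\Lambda_q$ is well defined on the functions of degree at most $m$ on the slice. Moreover, $\Lambda_q(1)=1$ and $\Lambda_q(c(\delta(X)))=2q+\eta$.*

**Proof.** Only the first claim needs an argument. Let $h$ be multilinear, of degree at most $m$, and zero on the slice. Write $x_I=\prod_{v\in I}x_v$. On the cube,
$$(|x|-b)\,x_I=\sum_{v\notin I}x_{I\cup\{v\}}-(b-|I|)\,x_I .$$
Applying this repeatedly for $|I|<m$ gives $h=(|x|-b)g+h_0$, where $\deg g<m$ and $h_0$ is multilinear and homogeneous of degree $m$.

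The monomials $x_I$ with $|I|=m$ are linearly independent on the slice, because $m\le b\le n-m$ [14]. So $h_0=0$. By uniqueness of interpolation, $\overline{h^*}=(1-\ell p+\ell q)\,\overline{g^*}$, which vanishes at $p=q+\eta$. ◀

The functional $\Lambda_0$ has cost only $\eta$, but it fails the positivity conditions of Proposition 4. Its negative values are of order $\eta$. Precisely, for integers $q\ge0$ we have $(q+\eta)_i>0$ if $q\ge i-1$, and
$$|(q+\eta)_i|\le\eta\,(q+1)!\,(i-1-q)!\le\eta\, i!\qquad\text{if }q\le i-2. \tag{1}$$
We repair $\Lambda_0$ by adding other functionals $\Lambda_q$ with total weight $O(\eta)$.

### 2.3 Linear formulations

▶ **Lemma 6.** *If $1\le d\le m/100$, some convex combination $\Lambda$ of the $\Lambda_q$ is nonnegative on conjunctions of width $d$ and satisfies $\Lambda(c(\delta(X)))\le10\eta$.*

**Proof.** Let $\Lambda$ be the normalization of
$$\Lambda_0+\eta\sum_{r=2}^d2^{-r}\Lambda_{3r}. \tag{2}$$
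The weights in (2) sum to a number in $[1,5/4]$. By Lemma 5, the cost is at most $\eta+\eta\sum_{r\ge2}6r\,2^{-r}=10\eta$.

Let $h$ be a conjunction of width $d$. Then $h^*$ is zero or a conjunction of width $d$. In the second case, say it has $i$ positive and $i'$ negative $y$-literals, and $j$ positive and $j'$ negative $z$-literals. Then
$$\Lambda_q(h)=(q+\eta)_i\,\beta(q),\qquad \beta(q)=\frac{(m-q-\eta)_{i'}\,(q)_j\,(m-q)_{j'}}{(m)_{i+i'}\,(m)_{j+j'}} .$$
We have $\beta(q)\ge0$ for integers $0\le q\le3d$. So negative terms arise in (2) only if $i\ge2$ and $q\le i-2$.

Compare such a $q$ with $3i$. The factor $(q)_j$ does not decrease. Each of the at most $d$ other factors in the numerator is at least $m/2$, and drops by at most $3i$. Hence
$$\beta(3i)\ge(1-6i/m)^d\,\beta(q)\ge e^{-0.12\,i}\,\beta(q).$$
By (1), the negative terms in (2) have total magnitude at most $\frac54\,\eta\,i!\,e^{0.12\,i}\beta(3i)$. The term $r=i$ is at least
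$$\eta\,2^{-i}\,i!\binom{3i}{i}\beta(3i)\ge\eta\,i!\,(3/2)^i\beta(3i).$$
This outweighs them, since $\frac32e^{-0.12}>\frac54$. ◀

**Proof of the lower bound in Theorem 1:** Take $\ell=\lfloor10\rho\rfloor+1\le11\rho$ and $d=\lfloor b/(1100\rho)\rfloor$. Then $m\ge100d$. If $N<\binom nd$, Lemma 6 and Proposition 4(a) give a point of $Q$ of cost at most $10/\ell<1/\rho$. This contradicts the gap. Finally, $\binom nd\ge(n/d)^d=(\rho n/b)^{\Omega(b/\rho)}$. ◀

### 2.4 Semidefinite formulations

▶ **Proposition 7.** *There is a constant $C\ge1$ with the following property. If $\ell\ge2C$, $d\ge1$ and $32d^2\le m$, then some convex combination $\Lambda$ of the $\Lambda_q$ satisfies $\Lambda(c(\delta(X)))\le5C\eta$, and $\Lambda(h^2)\ge0$ for all $h$ of degree at most $d$.*

We first reduce positivity to an inequality for univariate polynomials, and then prove that inequality by interpolation. Put $P_i(p)=(p)_i(m-p)_i$. The first lemma is a two-block version of a decomposition due to Blekherman (see [22]).

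▶ **Lemma 8.** *If $f(y,z)$ has degree at most $d\le m/2$, then $\overline{f^2}$ is a sum of terms $P_i(p)P_j(q)\,s(p,q)^2$, with $i,j\le d$ and $\deg s\le2d$.*

**Proof.** Filmus [11] gives, for each $i\le m/2$, a set $\mathcal H_i$ of $\binom mi-\binom m{i-1}$ polynomials of degree $i$ in $y$, with two properties. All these polynomials are pairwise orthogonal on every level $|y|=p$. After scaling, each $\varphi\in\mathcal H_i$ has mean square $P_i(p)$ on level $p$.

The functions $|y|^t\varphi$, for $\varphi\in\mathcal H_i$ and $i+t\le d$, are linearly independent, because $P_i$ is positive on $m-2i+1>d-i$ levels. There are $\sum_{t\le d}\binom mt$ of them, so they form a basis of the functions of $y$ of degree at most $d$. Therefore
$$f=\sum_{i,j\le d}\ \sum_{\varphi\in\mathcal H_i,\ \psi\in\mathcal H_j}s_{\varphi\psi}(|y|,|z|)\,\varphi(y)\psi(z),$$
where $s_{\varphi\psi}$ has degree at most $d-i$ in its first variable and $d-j$ in its second.

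Orthogonality gives $\overline{f^2}=\sum P_i(p)P_j(q)s_{\varphi\psi}(p,q)^2$ at all integers $0\le p,q\le m$. Both sides have degree at most $m$ in each variable, so they are identical. ◀

The next lemma uses the interpolation nodes of Špalek's dual polynomial for OR [23].

▶ **Lemma 9.** *There is a constant $C_0$ with the following property. Let $D\ge2$ and $U=\{2\}\cup\{1^2,2^2,\dots,D^2\}$. For every polynomial $r$ of degree at most $D$ and every $a\ge0$,*
$$r(-a)^2\le C_0\,e^{9\sqrt a}\sum_{u\in U}r(u)^2/u .$$

**Proof.** Let $\lambda_u=\prod_{v\in U\setminus\{u\}}v/|v-u|$. Lagrange interpolation gives
$$|r(-a)|\le\prod_{v\in U}(1+a/v)\cdot\sum_{u\in U}\lambda_u|r(u)| .$$
The product is at most $e^{(1+\pi)\sqrt a}$, because $1+a/2\le e^{\sqrt a}$ and $\int_0^\infty\ln(1+a/t^2)\,dt=\pi\sqrt a$. Furthermore,
$$\lambda_{t^2}=\frac{2}{|t^2-2|}\cdot\frac{2\,(D!)^2}{(D-t)!\,(D+t)!}\le\frac4{|t^2-2|},\qquad \lambda_2\le\prod_{t\ge2}\Big(1-\frac2{t^2}\Big)^{-1}<\infty .$$
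So $\sum_uu\lambda_u^2$ is bounded independently of $D$. The claim follows from the Cauchy–Schwarz inequality. ◀

**Proof of Proposition 7:** Choose $C\ge1$ such that
$$C\,2^i\ge160\,C_0\,i^3e^{18\sqrt i}\qquad\text{for all }i\ge2. \tag{3}$$
Set $\mu_0=1$, and $\mu_q=C\eta/q^3$ for integers $1\le q\le8d^2$. These weights sum to a number in $[1,2]$. Let $\Lambda$ be the normalization of $\sum_q\mu_q\Lambda_q$. Its cost is at most $\eta+2C\eta\sum_{q\ge1}q^{-2}\le5C\eta$.

By Lemma 8 applied to $h^*$, it remains to prove
$$\sum_q\mu_q\,P_i(q+\eta)\,P_j(q)\,s(q)^2\ge0 \tag{4}$$
for $i,j\le d$ and every univariate polynomial $s$ of degree at most $2d$.

All $q$ in the sum are at most $m/4$. On these integers $P_j$ is nonnegative and nondecreasing, and every factor of $(m-q-\eta)_i$ lies in $[m/2,m]$. So negative terms again require $i\ge2$ and $q\le i-2$.

Take $U$ as in Lemma 9 with $D=2d$, and put
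$$H=\eta\;i!\;m^i\,P_j(i)\sum_{u\in U}s(4i+u)^2/u .$$
Apply Lemma 9 to $r(u)=s(4i+u)$ with $a=4i-q\le4i$. Together with (1), it shows that the negative terms in (4) have total magnitude at most $2C_0e^{18\sqrt i}H$.

Now consider $q=4i+u$ with $u\in U$. Then $4i\le q\le\min\{8d^2,5iu\}$, and
$$P_i(q+\eta)\ge i!\binom qi\Big(\frac m2\Big)^i\ge i!\,m^i\Big(\frac q{2i}\Big)^i\ge i!\,m^i\,\frac{2^iq^2}{16\,i^2}.$$
Hence $\mu_qP_i(q+\eta)\ge C\eta\,i!\,m^i\,2^i/(80\,i^3u)$. These terms contribute at least $C2^iH/(80i^3)$ to (4). By (3), they outweigh the negative terms. ◀

**Proof of the lower bound in Theorem 2:** Take $\varepsilon=1/(192C)$, $\ell=\lfloor5C\rho\rfloor+1\le6C\rho$, and $d=\lfloor\sqrt{\varepsilon b/\rho}\rfloor\ge1$. Then $32d^2\le m$ and $5C\eta<1/\rho$. Propositions 4(b) and 7 imply
$$N^2\ge\frac1n\binom n{d+1}=\frac1{d+1}\binom{n-1}d\ge\Big(\frac{n-1}{2d}\Big)^d\ge n^{d/2},$$
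where the last step uses $d\le\sqrt n/4$. ◀

## 3 Formulations for Node-Constrained Cuts

### 3.1 Cores and flows

Fix $c\ge0$ with $\mathrm{OPT}(c)=1$. Call a set *forbidden* if it equals $V$, violates a budget, or contains the excluded sink. Call a nonempty set $T\subseteq V$ *light* if $c(\delta(T))<1$. Every light set is forbidden.

A *core* is an inclusion-minimal light set. Cores are extreme sets in the sense of connectivity augmentation [25]. We write $c(Y,Z)$ for the total cost between disjoint sets $Y$ and $Z$.

▶ **Lemma 10.** *Cores are pairwise disjoint. If $T$ is a core and $\emptyset\ne Y\subsetneq T$, then $c(Y,T\setminus Y)>\max\{1/2,\ c(Y,V\setminus T)\}$.*

**Proof.** If distinct cores $T,T'$ met, minimality and posimodularity would give
$$2\le c(\delta(T\setminus T'))+c(\delta(T'\setminus T))\le c(\delta(T))+c(\delta(T'))<2 .$$
The two inequalities follow from
$$2c(Y,T\setminus Y)=c(\delta(Y))+c(\delta(T\setminus Y))-c(\delta(T))>1,$$
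$$c(Y,T\setminus Y)-c(Y,V\setminus T)=c(\delta(T\setminus Y))-c(\delta(T))>0 .\qquad◀$$

A *flow* is an antisymmetric function $f$ on ordered pairs with $|f|\le c$. Let $\partial f$ be its vector of net outflows. For every $X$,
$$c(\delta(X))-\partial f\cdot x=\sum_{(a,a')}\big(c(aa')-f(a,a')\big)\,x_a(1-x_{a'}), \tag{5}$$
and all coefficients on the right are nonnegative. The same holds with $c$ restricted to any edge set that supports $f$.

Let $T(u)$ be the core containing $u$, or $V$ if there is none. Let $e_u$ be the unit vector of $u$.

▶ **Lemma 11.** *For every $u\in V$ and $t\in T(u)$ there is a probability vector $g$ supported on the cores, and there are the following flows.*

*(a) A flow with $\partial f=e_u-g$ that is zero inside every core other than $T(u)$. If $u$ lies in a core, then $g$ is zero on $T(u)\setminus\{t\}$.*

*(b) For every core $T\ne T(u)$ and every $t'\in T$, a flow inside $T$ with $\partial f=g|_T-g(T)e_{t'}$.*

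*(c) If $u$ lies in a core, a flow inside it with $\partial f=(e_u-e_t)/2$.*

**Proof.** Let $Z$ be the union of the cores not containing $u$, together with $t$ if $u$ lies in a core. Since $Z$ meets every core, no set disjoint from $Z$ is light. By the max-flow min-cut theorem, one unit can be sent from $u$ to $Z$. (If $u\in Z$, use the zero flow.) Stop each flow path at its first node in $Z$, and let $g(v)$ be the amount that ends at $v$. This gives (a).

For $v$ in a core $T\ne T(u)$ we have $g(v)\le c(\{v\},V\setminus T)$. The cut conditions for (b) and (c) now follow from Lemma 10. ◀

### 3.2 An exact formulation of polynomial size

Suppose the forbidden sets are recognized by a monotone Boolean formula with $S$ leaves. By Karchmer and Wigderson [19], the pairs $(T,X)$ with $T$ forbidden and $X$ feasible can be partitioned into at most $S$ nonempty rectangles $\mathcal T_\lambda\times\mathcal X_\lambda$. Each rectangle has a node $t_\lambda$ that lies in $T\setminus X$ for all its pairs.

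The use of such partitions in formulations goes back to Hrubeš [17], and was applied to knapsack cover inequalities in [4]. Here we need a missing node in every core, and there may be many cores. Lemma 11 ensures that the flow on any one edge depends on only two of these nodes.

▶ **Lemma 12.** *There is an exact linear formulation of size at most $n^3S^2+n^2$.*

**Proof.** For each $c$ with $\mathrm{OPT}(c)=1$, fix the flows of Lemma 11. Let $X$ be feasible, and let $u=\min X$ in a fixed order of $V$. For a forbidden set $T$, let $t_T\in T\setminus X$ be the node of the rectangle containing $(T,X)$.

Add the flow (a), for $t=t_{T(u)}$, to the flows (b), for $t'=t_T$. Their supports are disjoint, so the sum $f$ is a flow. It sends one unit from $u\in X$ to nodes outside $X$. The left side of (5) is therefore $c(\delta(X))-1$.

The coefficient of $(a,a')$ in (5) is determined by $c,u,a,a',t_{T(u)}$ and $t_{T(a)}$. Denote it by $\kappa_c(u,a,a',t_{T(u)},t_{T(a)})\ge0$. Then $c(\delta(X))-1$ is the sum, over all tuples $(u,a,a',\lambda,\lambda')$, of the products of
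$$[T(u)\in\mathcal T_\lambda]\,[T(a)\in\mathcal T_{\lambda'}]\,\kappa_c(u,a,a',t_\lambda,t_{\lambda'})
\quad\text{and}\quad
[u=\min X]\,[X\in\mathcal X_\lambda\cap\mathcal X_{\lambda'}]\,x_a(1-x_{a'}).$$
Here brackets denote indicators, and a factor is zero if one of its indicators is.

The first factor does not depend on $X$, and the second does not depend on $c$. Thus $c(\delta(X))-1=\alpha(c)\cdot\omega(X)$ for nonnegative vectors of dimension at most $n^3S^2$.

As in [26], take variables $\xi\in\mathbb R^E_+$ and $\omega\ge0$. Impose $c\cdot\xi-1=\alpha(c)\cdot\omega$ for all $c\ge0$ with $\mathrm{OPT}(c)=1$, and project to $\xi$. Every feasible cut lifts to this system, and every solution satisfies $c\cdot\xi\ge\mathrm{OPT}(c)$ for all $c\ge0$. ◀

**Proof of Theorem 3:** Threshold functions of $W$ variables have monotone formulas with $O(W^{5.3})$ leaves [24]. Repeating each variable according to its weight gives $S=O(n+kW^{5.3})$, where $W=\max_iw^i(V)$. Threshold functions with arbitrary nonnegative weights have monotone formulas of size $n^{O(\log n)}$ [6], which gives $S\le k\,n^{O(\log n)}$. Apply Lemma 12. ◀

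### 3.3 Matching symmetric formulations

We return to the cardinality budget, and consider functions on the sets with $1\le|X|\le b$. Define two cones:

- $\mathcal J_D$ is generated by the functions $[|X|=s]\,h$, where $1\le s\le b$ and $h$ is a conjunction of width $D$.
- $\mathcal S_D$ is generated by the functions $[|X|=s]\,h^2$, where $1\le s\le b$ and $\deg h\le D$.

We write $\mathcal K_D$ for either cone. Note that $\mathcal J_D\subseteq\mathcal S_D$ and $\mathcal K_D\cdot\mathcal K_{D'}\subseteq\mathcal K_{D+D'}$.

A *search* of degree $D$ and success $\theta\in(0,1]$ assigns to every $(b+1)$-set $Z$ functions $\sigma_t\in\mathcal K_D$, for $t\in Z$, such that
$$\sigma_tx_t=0,\qquad 1-\sum_t\sigma_t\in\mathcal K_D,\qquad \sum_t\sigma_t-\theta\in\mathcal K_D .$$

▶ **Lemma 13.** *A search yields a symmetric formulation with gap $\min\{2/\theta,1/\theta^2\}$ and size at most $b\sum_{j\le2D+3}\binom{2n}j$. The formulation is linear if $\mathcal K=\mathcal J$, and semidefinite if $\mathcal K=\mathcal S$.*

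**Proof.** We use the following rule. Suppose $F,G\in\mathcal K_r$, and $F-G+\gamma x_t\in\mathcal K_r$ for some constant $\gamma$ and all $t$ in a core. Then $F-\theta G\in\mathcal K_{r+D}$. Indeed, the core contains a $(b+1)$-set $Z$, and
$$F-\theta G=\Big(1-\sum_t\sigma_t\Big)F+\sum_t\sigma_t\,(F-G+\gamma x_t)+\Big(\sum_t\sigma_t-\theta\Big)G .$$

Let $\mathrm{OPT}(c)=1$, and take $u,t,g$ as in Lemma 11. For a core $T\ne T(u)$, let $c_T(X)$ be the cost of the cut edges inside $T$. By (5), Lemma 11(b) and the rule,
$$c_T(X)-\theta\sum_{v\in T}g(v)x_v\in\mathcal K_{D+2}.$$
Sum these functions, and add $\theta$ times (5) for the flow (a) on the remaining edges. There are two cases.

- If $u$ lies in no core, we obtain $c(\delta(X))-\theta x_u\in\mathcal K_{D+2}$.
- If $u$ lies in a core, we obtain $c(\delta(X))-\theta x_u+\theta x_t\in\mathcal K_{D+2}$ for every $t\in T(u)$. The rule then gives $c(\delta(X))-\theta^2x_u\in\mathcal K_{2D+2}$. Applied to Lemma 11(c) instead, it gives $c(\delta(X))-\theta x_u/2\in\mathcal K_{D+2}$.

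Put $\theta'=\max\{\theta/2,\theta^2\}$. In both cases $c(\delta(X))-\theta'x_u\in\mathcal K_{2D+2}$. Multiplying by $x_u/|X|\in\mathcal K_1$ and summing over $u$ yields
$$c(\delta(X))-\theta'\in\mathcal K_{2D+3}. \tag{6}$$

Let $v(X)$ be the vector of values of the generators of $\mathcal J_{2D+3}$. Its dimension is within the claimed bound, and $\mathrm{Sym}(V)$ permutes its coordinates. Let $L$ be the affine hull of the vectors $v(X)$ in the linear case, and of the matrices $v(X)v(X)^\top$ in the semidefinite case.

Define coordinate $aa'$ of $\pi$ as the sum, over $s$, of the entries indexed by $[|X|=s]\,x_a(1-x_{a'})$ and $[|X|=s]\,x_{a'}(1-x_a)$. For matrices, use the diagonal entries. This formulation is symmetric, and $Q\subseteq\mathbb R^E_+$.

By (6), the function $c\cdot\pi-\theta'$ agrees at all lifted cuts with a linear function that is nonnegative on $K$. The two functions then agree on $L$, which proves the gap. ◀

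For the two searches below, put $\nu=|X\cap Z|$. Then $(\nu)_j\in\mathcal J_j$, and $b-\nu=(b-|X|)+|X\setminus Z|\in\mathcal J_1$.

**Proof of the upper bound in Theorem 1:** If $\rho<4$, use one variable for each feasible cut. The size is at most $(en/b)^b$.

Otherwise let $d=\lceil2(b+1)/\rho\rceil\le b$, and put
$$\sigma_t=(1-x_t)\sum_{j<d}\frac{(\nu)_j}{(b+1)_{j+1}} .$$
Two telescoping sums give
$$1-\sum_t\sigma_t=\frac{(\nu)_d}{(b+1)_d},\qquad (b)_d-(\nu)_d=(b-\nu)\sum_{j<d}(\nu)_j\,(b-j-1)_{d-j-1}.$$
So this is a search in $\mathcal J_d$ with success $\theta=1-(b)_d/(b+1)_d=d/(b+1)\ge2/\rho$. Lemma 13 gives size $b\,(n/d)^{O(d)}=(\rho n/b)^{O(b/\rho)}$. ◀

**Proof of the upper bound in Theorem 2:** Let $d=\lceil\sqrt{2b/(\rho-1)}\rceil$, and let $\tau_d$ be the Chebyshev polynomial of degree $d$. Put
$$r(\nu)=\frac{\tau_d(2\nu/b-1)^2}{\tau_d(1+2/b)^2},\qquad \sigma_t=(1-x_t)\,\frac{1-r(\nu)}{b+1-\nu},\qquad\theta=\frac{2d^2}{b+2d^2}.$$
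The fraction in $\sigma_t$ is a polynomial because $r(b+1)=1$, and we have $\sum_t\sigma_t=1-r(\nu)$. Since $\tau_d(1+2/b)\ge1+2d^2/b$, we also have $0\le r\le1-\theta$ on $[0,b]$.

By the Markov–Lukács theorem, a polynomial of degree at most $2d$ that is nonnegative on $[0,b]$ equals $s_0+\nu(b-\nu)s_1$, where $s_0$ and $s_1$ are sums of squares of degrees at most $2d$ and $2d-2$. Such a polynomial lies in $\mathcal S_{d+1}$. Hence we have a search in $\mathcal S_{d+2}$.

Finally, $1/\theta\le1+(\rho-1)/4$. This gives $1/\theta^2\le\rho$ when $\rho\le4$, and $2/\theta\le\rho$ when $\rho\ge4$. Lemma 13 gives gap $\rho$ and size $n^{O(d)}$. ◀

### 3.4 Source-including cuts

The following observation is a polyhedral counterpart of the hardness result in [1]. It shows that Theorem 3 cannot be obtained by formulating each source separately.

▶ **Proposition 14.** *For $n\ge2b+2$, every exact linear formulation of the cardinality problem including a source $s$ has size $2^{\Omega(b)}$, whether or not it is symmetric.*

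**Proof.** Add the equations $\sum_v\xi_{sv}=n-b$ and $\sum_e\xi_e=b(n-b)$. Within the dominant, they define the convex hull of the vectors $\chi^{\delta(X)}$ with $s\in X$ and $|X|=b$. Project onto the pairs inside a fixed $b$-set containing $s$. The image is the cut polytope of $K_b$, which has extension complexity $2^{\Omega(b)}$ [12]. ◀

## 4 Conclusion

A cardinality budget leaves the running time of randomized contraction unchanged, and it preserves the existence of a compact linear formulation. For $b=\Theta(n)$, however, it rules out every compact symmetric linear or semidefinite formulation with constant gap.

Two questions remain. Our semidefinite upper bound requires $\rho>1$, so we have not determined the size of the smallest exact symmetric semidefinite formulation. We also do not know whether Theorem 3 extends to a general edge budget.
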